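\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{theo}{{\bf Theorem}}[section]
\newtheorem{lem}[theo]{{\bf Lemma}}
\newtheorem{cor}[theo]{{\bf Corollary}}
\newtheorem{defi}[theo]{{\bf Definition}}
\newtheorem{ex}[theo]{{\bf Example}}
\newtheorem{rem}[theo]{{\bf Remark}}
\newcommand{\proof}{\noindent{\bf Proof :} }
\newcommand{\qed}{\hfill\rule{1.6mm}{1.6mm}}
\newcommand{\noi}{\noindent}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}

\title{The optimal cost of splitting in switching diffusions,\\ with and without marginalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noi We determine the least cost at which any splitting algorithm can estimate the probability $p$ that a switching diffusion hits a critical set. If the mode is sampled, a switch of rate $\lambda$ that is needed to reach the set forces a cost of order $1/\lambda$. If the mode is replaced by its Wonham filter, the least cost is at most $2\log(1/p)$, whatever the dimension, the drift and the rates. An explicit algorithm, with levels placed on the filter, matches any importance sampling scheme up to a factor of order $\log(1/p)$, and this order is optimal.
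\end{abstract}

\section{Introduction}
In air traffic management, power generation and other safety critical systems, an accident is usually preceded by the unlikely failure of some component. A standard model is a switching diffusion, with a continuous component $X(t)\in\RR^d$ and a mode $\theta(t)\in\MM=\{1,\ldots,m\}$, given by
\begin{gather}
dX(t)=b(X(t))1_{\theta(t)}\,dt+dW(t),\qquad (X(0),\theta(0))=(x_0,i_0),\label{model}\\
\theta \text{ jumps from $i$ to $j\ne i$ at rate } \lambda_{ij}(X(t)).\label{rates}
\end{gather}
Here $W$ is a Wiener process on $\RR^d$ and $1_i$ is the $i$th unit vector of $\RR^m$. We assume only that $b:\RR^d\to\RR^{d\times m}$ and the rate matrix $\Lambda=(\lambda_{ij})$ are bounded and Borel. Other time horizons and small noise intensities reduce to this form by rescaling. For a closed set $B\not\ni x_0$ put
$$\tau:=\inf\{t\ge0:X(t)\in B\}\wedge1,\qquad A:=\{X(\tau)\in B\},\qquad p:=P(A).$$
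We assume $p>0$ and wish to estimate $p$ with small relative error.

Splitting methods do this by replicating promising trajectories, all of which are simulated under the original dynamics \cite{CDLL}. For processes with small increments, large deviation theory explains how to choose the levels and what a poor choice costs \cite{DD,CMR}. Rare switches are a known obstacle, since a jump has no intermediate stage at which to replicate. Remedies include changing the rates by importance sampling \cite{KB}, sampling per mode \cite{KLL} and, for piecewise deterministic processes, memorization \cite{CDGG}. Goswami and Le Gland \cite{GL} proposed to split the \emph{marginalized process} $(X,\pi)$, where $\pi$ is the Wonham filter of the mode, in place of the \emph{hybrid process} $(X,\theta)$. They showed that, for given levels in the space variable, this does not increase the asymptotic variance. They left open how large the gain is and whether it pays for the computation of the filter. In particular it was not known whether marginalization removes the obstacle.

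We answer these questions by comparing the best algorithms for the two processes. Define the cost of an estimator as the expected simulated time multiplied by the relative variance. The cost of crude Monte Carlo is at most $1/p$. Let $K$ and $\bar K$ be the least costs over all splitting algorithms for the hybrid and the marginalized process. We obtain exact formulas for both, and deduce that for every model
\begin{equation}\label{main}
\bar K\le 2\log(1/p),\qquad\qquad \frac{J-m}{\sqrt m}\le\sqrt K\le J+m+\log(e/p).
\end{equation}
Here $J$ is the conditional expectation, given $A$, of the sum of $\lambda^{-1/2}$ over the switches of rate $\lambda<1$ that precede $\tau$. Thus rare switches defeat every splitting algorithm that samples the mode, and they cease to be an obstacle once the mode is hidden. The reason is that the filter turns one unlikely jump into a continuous accumulation of evidence, which can be cut into levels.

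We then construct an explicit algorithm. It takes a change of measure or a barrier function and, through the filter, converts it into levels. Suppose that the noise is small and that $r$ failures of rate of order $\delta$ are needed to reach $B$. Then $K$ is of order $p^{-1/r}$, while the explicit algorithm has cost $O(\log(1/p))$, in any dimension and with levels that do not depend on $B$. We also bound the number of arithmetic operations of a time discrete version. It is essential that the levels depend on the filter: in a simple example, the algorithm of \cite{GL} has variance of the same order as crude Monte Carlo, or worse, for every choice of spatial thresholds.

Several ideas in the proofs have precedents. The closest to our exact formula is the theorem of Webber, Aristoff and Simpson \cite{WAS}, which identifies the least long run variance of weighted ensemble for a discrete time ergodic chain as the square of an averaged one step standard deviation. We use their square root allocation rule; see also \cite{AZ,GJ}. Our lower bound is proved differently, by a sequential Cram\'er--Rao argument in the spirit of \cite{Wol}, so that it covers asynchronous and adaptive algorithms of any design. The estimate behind the first inequality in \eqref{main} is a continuous time relative of the bound in \cite{MZ} on the variation of a bounded martingale. The branching rule of our explicit algorithm is a weight window \cite{BH}; see also \cite{HW}. Barrier functions are taken from \cite{PJP}, and the equalization of failure rates from \cite{Sh}.

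Section 2 collects the martingales attached to the two processes. Splitting algorithms are defined in Section 3, where their least cost is computed. Section 4 proves \eqref{main}. The explicit particle approximations are analyzed in Section 5 and applied to rare failures in Section 6. Section 7 closes with the example mentioned above.

\section{Wonham Filter and Hitting Martingales}
Let $\pi^i(t):=P(\theta(t)=i\mid\FF^X_t)$. We use two standard facts.

First, by filtering theory \cite{Won,FKK} (see also \cite{GL}), $(X,\pi)$ is a continuous strong Markov process which solves
\begin{align}
dX(t)&=b(X(t))\pi(t)\,dt+d\tilde W(t),\label{f1}\\
d\pi(t)&=\Lambda(X(t))^*\pi(t)\,dt+\big(\mathrm{diag}(\pi(t))-\pi(t)\pi(t)^*\big)b(X(t))^*\,d\tilde W(t),\label{f2}
\end{align}
where $\tilde W$ is an $\FF^X$-Wiener process and $*$ denotes transposition. Every square integrable $\FF^X$-martingale is a constant plus a stochastic integral against $\tilde W$ \cite{FKK}. In particular, all $\FF^X$-martingales have continuous versions.

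Second, let $N_j(t)$ count the switches into mode $j$. Its intensity is $\lambda_j(t):=\lambda_{\theta(t-)j}(X(t))I_{\{\theta(t-)\ne j\}}$, and we put $\hat N_j(t):=N_j(t)-\int_0^t\lambda_j\,ds$. The law of $(X,\theta)$ is unique by Girsanov's theorem. Hence every square integrable $\FF^{X,\theta}$-martingale is a constant plus stochastic integrals against $W$ and the $\hat N_j$ \cite[Theorem III.4.29]{JS}.

We treat the two processes together. Let $\xi$ be either of them, $(\GG_t)$ its filtration and $w$ its Wiener process, that is, $W$ or $\tilde W$. For the marginalized process all jump terms below are zero. Let $h(t,x,i)$ be the probability of visiting $B$ during $[t,1]$ from the state $(x,i)$ at time $t$, and let $h(t,x,\pi):=\sum_i\pi^ih(t,x,i)$. By the Markov property
$$M(t):=P(A\mid\GG_t)=h(t\wedge\tau,\xi(t\wedge\tau)).$$

\begin{lem}\label{rep}
There are Borel functions $H$ and $\Delta_j$, evaluated below at $(s,\xi(s-))$, such that
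$$M(t)=p+\int_0^{t\wedge\tau}H\cdot dw+\sum_j\int_0^{t\wedge\tau}\Delta_j\,d\hat N_j .$$
For the hybrid process $\Delta_j(s,x,i)=h(s,x,j)-h(s,x,i)$. Consequently $\langle M\rangle_t=\int_0^ta(s)\,ds$, where
\begin{equation}\label{a}
a:=\Big(|H|^2+\sum_j\lambda_j\Delta_j^2\Big)I_{[0,\tau]} .
\end{equation}
\end{lem}
\proof The two facts above give a representation with predictable integrands. The strong Markov property at the switching times identifies the jumps of $M$. As $\eta\downarrow0$,
$$\frac1\eta E\big[(M(t+\eta)-M(t))(w(t+\eta)-w(t))\mid\GG_t\big]=\frac1\eta E\Big[\int_t^{t+\eta}H I_{[0,\tau]}\,ds\,\Big|\,\GG_t\Big]$$
converges to the integrand of $w$ in $L^1(dt\otimes P)$. On $\{t<\tau\}$ the left side is a Borel function of $(t,\xi(t))$. Passing to an almost everywhere convergent subsequence shows that the limit is one too. \qed

\begin{lem}\label{jensen}
Let $\Xi\ge0$ be bounded with $E\Xi>0$, and let $S$ be integrable. Then
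$$E[\Xi S]\le E\Xi\cdot\log\frac{\|\Xi\|_\infty\,Ee^S}{E\Xi}.$$
\end{lem}
\proof Apply Jensen's inequality under the probability with density $\Xi/E\Xi$. \qed

\section{Splitting Algorithms and Their Least Cost}
A \emph{simulator} for $\xi$ receives a time $s\in[0,1]$, a state $z$ and a stopping time $s'\in[s,1]$. It returns a fresh path of $\xi$ on $[s,s']$ started from $z$, and charges $s'-s$.

An \emph{algorithm} works in rounds. In each round it uses the paths seen so far and independent random numbers, either to make a new request to the simulator or to stop and return a number $Z\ge0$. We write $\CC$ for the total charge.

A \emph{perturbation} of the simulator is given by bounded Borel functions $u(t,z)\in\RR^d$ and $v_j(t,z)\in[-\frac12,\frac12]$. It gives $w$ the drift $u(t,\xi(t))$ and multiplies $\lambda_j$ by $1+v_j(t,\xi(t-))$. The perturbed process is again Markov.

\begin{defi}\label{def}
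An algorithm is a \emph{splitting algorithm} for $\xi$ if, for every perturbation including zero, it stops almost surely and $Z$ is an unbiased estimator of the probability of $A$ for the perturbed process. The least cost is
$$K(\xi):=\inf\ E\CC\cdot\frac{\Var Z}{p^2}.$$
The infimum is over splitting algorithms with $E\CC$ and $\Var Z$ finite, both being computed for the unperturbed simulator. We write $K:=K(X,\theta)$ and $\bar K:=K(X,\pi)$.
\end{defi}

\begin{rem}\rm
The definition isolates the characteristic feature of splitting: selection preserves expected weights, so unbiasedness does not depend on the dynamics. It covers fixed splitting, Russian roulette, weighted ensemble, the particle systems of \cite{CDLL,GL} and sampling per mode. Levels and offspring numbers may be adaptive, and may be designed with full knowledge of the model and of $h$. Importance sampling is not covered, since it simulates other dynamics. The algorithms that we construct restart only from states already visited.
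\end{rem}

\begin{theo}\label{exact}
For each of the two processes,
$$K(\xi)=\frac1{p^2}\Big(E\int_0^1\sqrt{a(t)}\,dt\Big)^2 .$$
\end{theo}
\proof \emph{Lower bound.} Fix $\eta>0$. Regard $a=|H|^2+\sum_j\lambda_j\Delta_j^2$ as a function of $(t,z)$, and set
$$u:=a^{-1/2}H\,I_{\{a\ge\eta\}},\qquad v_j:=a^{-1/2}\Delta_j\,I_{\{a\ge\eta\}} .$$
Then $|u|^2+\sum_j\lambda_jv_j^2\le1$ and $|v_j|\le\eta^{-1/2}$. Thus $(\alpha u,\alpha v)$ is a perturbation for $|\alpha|\le\sqrt\eta/2$. Let $p(\alpha)$ be the corresponding probability of $A$, and let
$$S^0:=\int_0^1u\cdot dw+\sum_j\int_0^1v_j\,d\hat N_j .$$
The integrands and the rates are bounded, so Girsanov's formula can be differentiated under the expectation. By Lemma \ref{rep},
\begin{equation}\label{deriv}
p'(0)=E[I_AS^0]=E\int_0^1\sqrt{a}\,I_{\{a\ge\eta\}}\,dt .
\end{equation}

Now take a splitting algorithm with $E\CC$ and $\Var Z$ finite. Let $S$ be the sum of $\int u\cdot dw+\sum_j\int v_j\,d\hat N_j$ over all the paths that it requests. Let $R$ be the corresponding sum of $\int|u|^2dt+\sum_j\int v_j^2\,dN_j$. The contributions of successive rounds to $S$ are martingale differences, so
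$$ES=0,\qquad ES^2=ER\le E\CC .$$
Let $L_\alpha$ be the product of the Girsanov densities of the requested paths. The algorithm stops after finitely many rounds under both laws, and it is unbiased under both. Therefore $p(\alpha)=E[ZL_\alpha]$.

Since $-x^2\le\log(1+x)-x\le0$ for $|x|\le\frac12$, we have $\alpha S-\alpha^2R\le\log L_\alpha\le\alpha S$. Hence $(L_\alpha-1)/\alpha\to S$ almost surely as $\alpha\to0$, and
$$L_\alpha-1\ge\max(\alpha S-\alpha^2R,\,-1)\ge-|\alpha|\,(|S|+\sqrt R).$$
The variable $Z(|S|+\sqrt R)$ is integrable by the Cauchy--Schwarz inequality. As $Z\ge0$, Fatou's lemma gives
$$-p'(0)=\lim_{\alpha\uparrow0}E\Big[Z\,\frac{L_\alpha-1}{|\alpha|}\Big]\ge-E[ZS].$$
Thus $p'(0)\le E[(Z-p)S]\le(\Var Z\cdot E\CC)^{1/2}$. Letting $\eta\downarrow0$ in \eqref{deriv} proves the lower bound.

\emph{Upper bound.} Fix an integer $\ell$ and numbers $\kappa,\eta>0$, and put $t_k=k/\ell$. Particles are frozen when they reach $B$. Let $s_k(z)^2$ be the conditional variance of $M(t_{k+1})$ given that the frozen process is at $z$ at time $t_k$. Put $\phi_k:=s_k+\eta$.

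Start with one particle of weight one. At time $t_k$, $0\le k<\ell$, label the particles $z_i$, with weights $\omega_i$, in increasing order of $y_i:=h(t_k,z_i)/\phi_k(z_i)\in[0,1/\eta]$. Put $\bar n_i:=\kappa\,\omega_i\phi_k(z_i)$, draw a single uniform variable $U$ on $[0,1]$, and give particle $i$
$$n_i:=\Big\lfloor U+\sum_{l\le i}\bar n_l\Big\rfloor-\Big\lfloor U+\sum_{l<i}\bar n_l\Big\rfloor$$
offspring, each of weight $1/(\kappa\phi_k(z_i))$. The offspring move independently until $t_{k+1}$. Let $Z$ be the total weight in $B$ at time $1$. The conditional mean of $n_i$ is $\bar n_i$. So the weighted empirical measure is unbiased at each step, whatever the simulator, and this is a splitting algorithm.

The sum $\sum_i\omega_ih(t_k,z_i)$ is a martingale through the selection and propagation steps. It starts at $p$ and ends at $Z$. A selection changes it by $\kappa^{-1}\sum_i(n_i-\bar n_i)y_i$. All partial sums of the $n_i-\bar n_i$ lie in $(U-1,U]$ and the $y_i$ increase, so summation by parts bounds this change by $1/(\kappa\eta)$ in absolute value. A propagation has conditional variance $\sum\omega^2s_k^2=\kappa^{-1}\sum\omega s_k^2/\phi_k$, the sums being over the offspring. Evaluating $s_k$ along the frozen process, we get
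$$\Var Z\le\frac1\kappa\sum_kEs_k+\frac{\ell}{\kappa^2\eta^2},\qquad E\CC\le\frac\kappa\ell\sum_k(Es_k+\eta).$$
Let $\kappa\to\infty$ and then $\eta\to0$. This yields
$$p^2K(\xi)\le\frac1\ell\Big(\sum_kEs_k\Big)^2=\Big(E\int_0^1\sqrt{a_\ell}\,dt\Big)^2,$$
where $a_\ell:=\ell\,E[\int_{t_k}^{t_{k+1}}a\,ds\mid\GG_{t_k}]$ on $(t_k,t_{k+1}]$.

The maps $a\mapsto a_\ell$ are contractions of $L^1(dt\otimes P)$. They converge to the identity on bounded continuous adapted processes, and hence on all integrable predictable processes. Since $|\sqrt{a_\ell}-\sqrt a|\le|a_\ell-a|^{1/2}$, letting $\ell\to\infty$ completes the proof. \qed

\section{The Gain from Marginalization}
Define
$$J:=E\Big[\sum_j\int_0^\tau\lambda_j^{-1/2}I_{\{\lambda_j<1\}}\,dN_j\ \Big|\ A\Big].$$

\begin{theo}\label{gain}
For all $d$, $m$, $b$, $\Lambda$ and $B$,
\begin{itemize}
\item[(i)] $\bar K\le2\log(1/p)$, and the constant $2$ cannot be reduced;
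\item[(ii)] $(J-m)/\sqrt m\le\sqrt K\le J+m+\log(e/p)$.
\end{itemize}
\end{theo}
\proof (i) For the marginalized process $\sqrt a=|H|$ on $[0,\tau]$. Let $S:=\int_0^\tau|H|^{-1}H\cdot d\tilde W$, with integrand zero where $H=0$. Theorem \ref{exact} gives $p\sqrt{\bar K}=E[I_AS]$. Also $Ee^{\alpha S}\le e^{\alpha^2/2}$. By Lemma \ref{jensen},
$$\sqrt{\bar K}\le\alpha^{-1}\log(1/p)+\alpha/2\qquad\text{for all }\alpha>0,$$
and optimizing in $\alpha$ gives the bound.

For sharpness take $d=m=1$, $b=0$, $x_0=0$ and $B=[y,\infty)$. Then $H=\partial_xh>0$ before $\tau$, so $S=W(\tau)$ and $E[I_AS]=yp$. Thus
\begin{equation}\label{sharp}
\bar K=y^2\sim2\log(1/p)\qquad\text{as }y\to\infty .
\end{equation}

(ii) Put $\Sigma:=E\int_0^\tau\sum_{j:\lambda_j<1}\sqrt{\lambda_j}\,|\Delta_j|\,dt$. The strong Markov property at the switching times and the compensation formula give
$$pJ=E\int_0^\tau\sum_{j:\lambda_j<1}\sqrt{\lambda_j}\;h(t,X(t),j)\,dt .$$
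For almost every $t<\tau$ we have $\Delta_j=h(t,X(t),j)-M(t)$. So $|\Delta_j|$ and $h(t,X(t),j)$ differ by at most $M(t)$. As $EM(t)=p$, we obtain
\begin{equation}\label{sig}
|\Sigma-pJ|\le mp .
\end{equation}
By \eqref{a} and the Cauchy--Schwarz inequality, $E\int_0^1\sqrt a\,dt\ge\Sigma/\sqrt m$. With Theorem \ref{exact} and \eqref{sig}, this proves the lower bound.

For the upper bound put $a':=|H|^2+\sum_{j:\lambda_j\ge1}\lambda_j\Delta_j^2$. Then
$$E\int_0^1\sqrt a\,dt\le\Sigma+E\int_0^\tau\sqrt{a'}\,dt .$$
Set $u:=H/\sqrt{a'}$ and $v_j:=\Delta_jI_{\{\lambda_j\ge1\}}/\sqrt{a'}$, both zero where $a'=0$. Let $S:=\int_0^\tau u\cdot dW+\sum_j\int_0^\tau v_j\,d\hat N_j$, so that $E\int_0^\tau\sqrt{a'}\,dt=E[I_AS]$. We have $|v_j|\le1$, hence $e^{v_j}-1-v_j\le v_j^2$, and also $|u|^2+\sum_j\lambda_jv_j^2\le1$. The exponential supermartingale therefore gives
$$1\ge E\exp\Big(S-\int_0^\tau\Big(\tfrac12|u|^2+\sum_j\lambda_j(e^{v_j}-1-v_j)\Big)dt\Big)\ge e^{-1}Ee^S .$$
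By Lemma \ref{jensen}, $E[I_AS]\le p\log(e/p)$. Together with \eqref{sig} this proves (ii). \qed

\begin{rem}\rm
Suppose that, given $A$, a switch of rate at most $\lambda<1$ precedes $\tau$ with probability at least $\alpha$. Then $J\ge\alpha/\sqrt\lambda$, so $K\ge\alpha^2/(4m\lambda)$ as soon as $\sqrt\lambda\le\alpha/(2m)$. In the other direction, Theorem \ref{gain} shows that both least costs are polynomial in $m$ and $\log(1/p)$ whenever $J$ is.
\end{rem}

\section{Particle Approximations with Levels on the Filter}
The algorithm in the proof of Theorem \ref{exact} uses the unknown function $h$. We now give one that does not. Throughout this section $\xi=(X,\pi)$.

Let $G$ be a continuous nonnegative $\FF^X$-supermartingale on $[0,\tau]$ with $G(0)=1$, and put
$$V(G):=p^{-2}E[I_A/G(\tau)] .$$
The Cauchy--Schwarz inequality gives $V(G)\ge1$. Fix an integer $n\ge1$, and let $Y$ be the process $(1+G)/2$, stopped when it reaches $2^n$.

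Each particle carries a level $k$ and has weight $2^{-k}$. We start with one particle at level $0$. Particles follow \eqref{f1}--\eqref{f2} independently until their time $\tau$, and each computes $Y$ along its own ancestral path. Before $\tau$, a particle at level $k<n$ behaves as follows.
\begin{itemize}
\item If $Y$ reaches $2^{k+1}$, it is replaced by two particles at level $k+1$.
\item If $Y$ reaches $2^{k-1}$, it is killed with probability $\frac12$ and otherwise moves to level $k-1$.
\end{itemize}
Particles at level $n$ no longer branch. The estimator $Z$ is the total weight of the particles that end in $B$.

\begin{theo}\label{window}
This is a splitting algorithm for the marginalized process. It satisfies $E\CC\le2$ and requests at most $3n+4$ paths on average. If $2^n\ge1/p$, then
$$EZ^2\le51\,\log(e/p)\,V(G)\,p^2 .$$
\end{theo}
\proof Follow a single trajectory without branching or killing. Let $0=\sigma_0<\sigma_1<\cdots$ be the times at which its level changes, with $\sigma_j=\infty$ after the last change. Let $k_j$ be the level taken at $\sigma_j$, and $k(t)$ the level at time $t$. Since $Y$ is continuous and $Y\ge\frac12$, there are finitely many changes, and
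$$k(t)\ge-1,\qquad 2^{k(t)-1}\le Y(t)\le2^{k(t)+1}.$$

\emph{First moments.} Each change multiplies the expected number of particles by $2^{k_j-k_{j-1}}$. By induction, for any nonnegative functional $F$ of the path up to $\sigma_{j+1}\wedge\tau$,
\begin{equation}\label{m1}
E\sum_{\text{particles of generation }j}F=E[2^{k_j}F;\ \sigma_j<\infty].
\end{equation}
This remains true for a perturbed simulator, whose path law is equivalent to the original one. The expected size of generation $j$ is thus at most $2^nP(\sigma_j<\infty)$, which tends to zero. So the algorithm stops almost surely, and \eqref{m1} shows that it is unbiased, for every perturbation. For the unperturbed simulator,
$$E\CC=E\int_0^\tau2^{k(t)}dt\le2\int_0^1EY(t\wedge\tau)\,dt\le2 .$$

\emph{The walk of levels.} Suppose that $\sigma_j<\infty$ and $k_j<n$. Let $q$ be the conditional probability, given $\FF^X_{\sigma_j}$, that another change occurs and is upward. Optional stopping for $Y$ gives $2q+\frac12(1-q)\le1$, that is, $q\le\frac13$.

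We complete the walk $(k_j)$ as follows. If it reaches $n$, we freeze it there. If time $\tau$ arrives at a level below $n$, we add one downward step and freeze it. Every step of the completed walk is upward with conditional probability at most $\frac13$, and downward otherwise.

The function $\Psi(k):=2^k(n+1-k)$ is positive for $k\le n$. For $k<n$ it satisfies
$$\Psi(k+1)\ge\Psi(k-1),\qquad \tfrac13\Psi(k+1)+\tfrac23\Psi(k-1)=\Psi(k)-\tfrac13\,2^k .$$
Hence $\sum_jE[2^{k_j};\sigma_j<\infty,k_j<n]\le3\Psi(0)=3(n+1)$. The expected number of particles that reach level $n$ is at most $EY(\tau)\le1$. By \eqref{m1}, the expected number of requests is at most $3n+4$.

Let $\nu_j$ be the number of upward steps among the first $j$ steps, and $\nu$ their total number. The quantity $(9/8)^{\nu_j}(4/3)^{k_j}$ is multiplied by $\frac32$ at an upward step and by $\frac34$ at a downward step. It is therefore a supermartingale. The completed walk ends at a level at least $-2$, so Fatou's lemma gives
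\begin{equation}\label{nu}
E(9/8)^\nu\le16/9 .
\end{equation}

\emph{Second moment.} Expand $Z^2$, and group the pairs of distinct particles according to the split that separates their ancestors. The two particles created by an upward change at $\sigma_j$ have conditionally independent descendants. Each family contributes $2^{-k_j}M(\sigma_j)$ to $Z$ in conditional mean. The parent has level $k_j-1$, so \eqref{m1} gives
\begin{equation}\label{m2}
EZ^2=E[2^{-k(\tau)}I_A]+\sum_{j\ge1}E\Big[\frac{M(\sigma_j)^2}{Y(\sigma_j)};\ \sigma_j<\infty,\ k_j>k_{j-1}\Big].
\end{equation}
Put $\Xi:=I_A/Y(\tau)\le2$. For every stopping time $\sigma\le\tau$, the Cauchy--Schwarz inequality and the supermartingale property give
\begin{equation}\label{cs}
M(\sigma)^2\le E[Y(\tau)\mid\FF^X_\sigma]\,E[\Xi\mid\FF^X_\sigma]\le Y(\sigma)\,E[\Xi\mid\FF^X_\sigma].
\end{equation}
In particular $E\Xi\ge p^2$. Substituting \eqref{cs} in \eqref{m2}, and then using Lemma \ref{jensen} and \eqref{nu}, we obtain
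$$EZ^2\le E[(2+\nu)\Xi]\le\Big(2+\frac{\log(32/(9p^2))}{\log(9/8)}\Big)E\Xi\le17\log(e/p)\,E\Xi .$$
Finally, either $Y(\tau)=2^n$ or $Y(\tau)\ge G(\tau)/2$. Hence $E\Xi\le2V(G)p^2+2^{-n}p\le3V(G)p^2$. \qed

\medskip
Let $Q\ll P$ be a law for the path of $(X,\theta)$, with density $D$ positive on $A$. Importance sampling under $Q$ has relative second moment
$$V_Q:=p^{-2}E[I_A/D].$$
Call a bounded continuous function $g(t,x,i)\ge0$ a \emph{barrier} if $g\ge1$ for $x\in B$ and $g(t,X(t),\theta(t))$, stopped at $\tau$, is a supermartingale. A barrier certifies that $p\le g_0:=g(0,x_0,i_0)$.

\begin{cor}\label{emul}
Let $2^n\ge1/p$.
\begin{itemize}
\item[(i)] With $G(t)=E[D\mid\FF^X_t]$, we have $EZ^2/p^2\le51\log(e/p)\,V_Q$.
\item[(ii)] With $G(t)=g_0^{-1}\sum_i\pi^i(t)g(t,X(t),i)$ for a barrier $g$, we have $EZ^2/p^2\le51\log(e/p)\,g_0/p$.
\end{itemize}
The order $\log(1/p)$ of the overhead cannot be reduced by any splitting algorithm.
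\end{cor}
\proof In (i), $G$ is an $\FF^X$-martingale and hence continuous. Since $A\in\FF^X_\tau$, Jensen's inequality gives $V(G)\le V_Q$. In (ii), $G$ is continuous, and it is the projection on $\FF^X$ of a supermartingale. On $A$ we have $G(\tau)\ge1/g_0$, so $V(G)\le g_0/p$. For the last assertion, take $Q=P(\cdot\mid A)$ in the example \eqref{sharp}. There $V_Q=1$, while $\bar K\sim2\log(1/p)$. \qed

\medskip
If $Q$ is obtained by replacing $\Lambda$ with another bounded rate matrix $\Lambda'$, then $G$ is explicit. Let $\pi'$ be the Wonham filter for $\Lambda'$, computed along the same path of $X$. By \eqref{f1} and Girsanov's theorem,
\begin{equation}\label{G}
G(t)=\exp\Big(\int_0^tu\cdot d\tilde W-\frac12\int_0^t|u|^2ds\Big),\qquad u=b(X)(\pi'-\pi).
\end{equation}
The matrix $\Lambda'$ serves only to place the levels. Every trajectory is still simulated under the original law.

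\begin{rem}\rm
Part (ii) extends the subsolution method of \cite{DD} to exponentially rare switches. Consider
\begin{equation}\label{small}
dX(t)=f(X(t),\theta(t))\,dt+\sqrt\eps\,dW(t),
\end{equation}
with $f$ bounded, so that $X/\sqrt\eps$ is of the form \eqref{model}. Suppose that $\lambda_{ij}\le e^{-c_{ij}/\eps}$ for $i\ne j$, and that functions $U_i\in C_b^{1,2}$ satisfy
$$\partial_tU_i+f(\cdot,i)\cdot\nabla U_i-\tfrac12|\nabla U_i|^2\ge0,\qquad U_i\le U_j+c_{ij},\qquad U_i\le0\ \text{ on }B.$$
Put $g=\exp(C(1-t)-U_i/\eps)$. The space-time generator applied to $g$ is at most $(-C+\frac12|\triangle U_i|+m)g$. So $g$ is a barrier for a constant $C$ independent of $\eps$. If $-\eps\log p\to I<\infty$, the cost grows with exponent at most $I-U_{i_0}(0,x_0)$ on the scale $1/\eps$.
\end{rem}

Simulated time does not account for the filter or for the detection of level crossings. We therefore also analyze a fully discrete version. Consider the Euler chain with $\ell$ steps,
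$$X_{k+1}=X_k+\ell^{-1}b(X_k)1_{\theta_k}+\ell^{-1/2}\zeta_k,$$
where the $\zeta_k$ are independent standard Gaussian vectors, and $\theta_{k+1}$ is drawn, independently of $\zeta_k$, from row $\theta_k$ of a stochastic matrix $\Pi(X_k)$. For this chain let $A$ be the event that $X_k\in B$ for some $k\le\ell$, and let $p=P(A)>0$. Let $Q\ll P$ be the law of another such chain, with coefficients $b'$ and $\Pi'$. Define $V_Q$ as before, and put
$$\beta:=\sup_{x,i,j}|b'(x)1_i-b(x)1_j| .$$

Given $X_0,\ldots,X_k$, the point $X_{k+1}$ has density $\psi_k=\sum_i\pi^i_k\varphi_i$, where $\varphi_i$ is the Gaussian transition density in mode $i$. The filter is updated by
$$\pi^j_{k+1}\propto\sum_i\pi^i_k\,\varphi_i(X_{k+1})\,\Pi_{ij}(X_k).$$
Define $\pi'_k$, $\varphi'_i$ and $\psi'_k$ in the same way for $Q$, and put
$$G_k:=\prod_{l<k}\frac{\psi'_l(X_{l+1})}{\psi_l(X_{l+1})},\qquad Y_k:=\frac{1+G_k}2,\qquad\rho_k:=\frac{Y_k}{Y_{k-1}} .$$
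Start with one particle, and move each particle by sampling from $\psi_k$. After step $k$, for $1\le k<\ell$, replace each particle by $\lfloor\rho_k+U\rfloor$ copies of weight $1/Y_k$, with a fresh uniform variable $U$. Let $Z$ be the total weight of the particles whose paths belong to $A$ after step $\ell$. Apart from evaluating the coefficients, one step of one particle takes $O(m^2+md)$ operations.

\begin{theo}\label{euler}
We have $EZ=p$, and the expected total number of particle steps is $\ell$. If $\ell\ge\beta^2\log(e/p)$, then $EZ^2\le15\,\ell\,V_Q\,p^2$.
\end{theo}
\proof As in \eqref{m1}, the expected sum of a path functional $F$ over the particles present after the $k$th branching is $E[Y_kF]$. Since $EY_k=1$, the first two claims follow.

Put $M_k:=P(A\mid X_0,\ldots,X_k)$ and $\Xi:=I_A/Y_\ell\le2$. The number $n_k$ of copies has conditional mean $\rho_k$ and conditional variance at most $\rho_k$. So the conditional mean of $n_k(n_k-1)$ is at most $\rho_k^2$. Grouping pairs as in \eqref{m2}, and arguing as in \eqref{cs}, we get $E\Xi\ge p^2$ and
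$$EZ^2\le\sum_{k=1}^\ell E\frac{M_k^2}{Y_{k-1}}\le\sum_{k=1}^\ell E[\rho_k\Xi].$$
Here the term $k=\ell$ accounts for the diagonal.

Let $q:=2\log(e/p)$. The ratio $\rho_k$ is a convex combination of $1$ and $(\psi'_{k-1}/\psi_{k-1})(X_k)$, with coefficients known at step $k-1$. The function $(x,y)\mapsto x^qy^{1-q}$ is jointly convex on $(0,\infty)^2$. Hence
$$E\rho_k^q\le\sup_{x,i,j}\int(\varphi'_i)^q\varphi_j^{1-q}\le\exp\frac{q(q-1)\beta^2}{2\ell}\le e^q .$$
H\"older's inequality now gives $E[\rho_k\Xi]\le E\Xi\,(2E\rho_k^q/p^2)^{1/q}\le e^2E\Xi$. Finally $G_\ell$ is the conditional expectation of $dQ/dP$ given the path of $X$. So $E\Xi\le2V_Qp^2$ by Jensen's inequality, and $2e^2<15$. \qed

\section{Rare Failures}
We now turn to the situation that motivated \cite{GL}: the critical set is easy to reach in degraded modes, but these modes are rarely entered. Consider \eqref{small} with $f$ bounded and Lipschitz. Fix a directed graph on $\MM$ and constants $0<c_1\le c_2$. Suppose that $c_1\delta\le\lambda_{ij}(x)\le c_2\delta$ on the edges of the graph, and that $\lambda_{ij}=0$ for all other pairs $i\ne j$.

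A \emph{scenario} $\omega$ with $l$ switches consists of a walk $i_0,\ldots,i_l$ in the graph and switching times $0\le s_1\le\cdots\le s_l\le1$. Let $x^\omega$ solve $\dot x=f(x,\omega(t))$ on $[0,1]$, starting from $x_0$. We assume that, for some $r\ge1$,
\begin{itemize}
\item[(H1)] $x^\omega$ avoids $B$ for every scenario with fewer than $r$ switches;
\item[(H2)] $x^\omega$ enters the interior of $B$ for some scenario with $r$ switches.
\end{itemize}
Let $\Lambda'$ have rate one on every edge, and let $Q$ be the corresponding law. Below, the positive constants $c$, $C$ and those implied by $\asymp$ do not depend on $\delta$ or $\eps$.

\begin{theo}\label{fail}
There are $\gamma,\delta_0>0$ such that, for all $0<\delta\le\delta_0$ and $0<\eps\le\gamma/\log(1/\delta)$,
$$p\asymp\delta^r,\qquad K\asymp\delta^{-1}\asymp p^{-1/r},\qquad V_Q\le C .$$
Consequently the algorithm of Theorem \ref{window}, with $G$ given by \eqref{G} and $n=\lceil(r+1)\log_2(1/\delta)\rceil$, has cost at most $C\log(1/p)$ and requests at most $C\log(1/p)$ paths on average.
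\end{theo}
\proof Let $N(t)$ be the number of switches up to time $t$. Gronwall's lemma gives $\sup|X-x^\theta|\le C\sqrt\eps\sup|W|$. The scenarios with fewer than $r$ switches form finitely many compact families, on which $x^\omega$ depends continuously on the switching times. By (H1), these paths stay at a positive distance from $B$. Applying this to $\theta$ stopped at $\tau$, we find that $A\cap\{N(\tau)<r\}$ forces $\sqrt\eps\sup|W|\ge c$. So, for $\gamma$ small enough,
\begin{equation}\label{few}
P(A,\,N(\tau)<r)+Q(A,\,N(\tau)<r)\le Ce^{-c/\eps}\le C\delta^{2r}.
\end{equation}

Under $Q$ the mode is a Markov chain independent of $W$, whose law does not depend on $\delta$ or $\eps$. By (H2) and continuity, an open set of switching times leads $x^\omega$ to a fixed positive depth inside $B$. For $\delta_0$ small, $\eps$ is small too, and therefore $Q(A,N(1)=r)\ge c$.

We may assume $c_2\delta<1$. The likelihood ratio satisfies
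$$c\,(c_1\delta)^{N(1)}\le\frac{dP}{dQ}\le C\,(c_2\delta)^{N(1)} .$$
The left inequality gives $p\ge c\delta^r$. The right inequality and \eqref{few} give
$$p^2\le p^2V_Q=E_Q\big[I_A(dP/dQ)^2\big]\le C\delta^{2r}+C\,Q(A,N(1)<r)\le C\delta^{2r}.$$
Hence $p\asymp\delta^r$ and $V_Q\le C$. The statement about the algorithm follows from Theorem \ref{window} and Corollary \ref{emul}.

Every switch has rate of order $\delta$, so $J\asymp\delta^{-1/2}E[N(\tau)\mid A]$. By \eqref{few}, $E[N(\tau)I_A]\ge p-C\delta^{2r}\ge p/2$. On the other hand, $N(1)$ is dominated by a Poisson variable of mean $mc_2\delta$. Thus $E[N(\tau)I_A]\le rp+C\delta^{r+1}\le Cp$. So $J\asymp\delta^{-1/2}$, and Theorem \ref{gain}(ii) gives $K\asymp\delta^{-1}$. \qed

\begin{rem}\rm
The bounds $p\asymp\delta^r$ and $V_Q\le C$ also hold for the Euler chain with $\Pi=I+\Lambda/\ell$ and $\Pi'=I+\Lambda'/\ell$, uniformly for $\ell$ above a fixed constant. Indeed, the Gronwall estimate acquires an error $O(1/\ell)$, and the bounds on $dP/dQ$ keep their form. The open set of switching times contains at least $c\ell^r$ grid points, each of $Q$-probability at least $c\ell^{-r}$.

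Here $\beta^2\le C/\eps$, so Theorem \ref{euler} applies with $\ell$ of order $\eps^{-1}\log(1/\delta)$. Averaging $O(\ell)$ independent runs gives any fixed relative accuracy in $O(\ell^2)$ operations on average, the two filters included. For $\delta=e^{-\gamma/\eps}$ this is $O(\log^4(1/p))$. A step of the hybrid chain produces a switch with probability $O(\delta/\ell)$, so at least of order $\ell\,p^{-1/r}$ such steps are needed merely to observe one. The gain in operations requires $\ell\ll1/\delta$; it is lost if the noise is as small as the failure rate.
\end{rem}

\section{Conclusion}
The least cost of splitting is a property of the filtration in which the event is revealed. Sampling the mode costs about $J^2$ when switches are rare, and hiding it brings the least cost below $2\log(1/p)$. This relies on the mode acting through the drift, since a mode that could be read from the quadratic variation of $X$ would not be hidden. We do not claim that $\bar K\le K$ in every model, nor that splitting is preferable to a good importance sampler when the latter can be simulated. Our last example shows that the full gain is not obtained by marginalizing while keeping the levels in the space variable.

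\begin{ex}\rm
In \eqref{small} take $d=1$, $x_0=0$, $i_0=1$, $f(\cdot,1)=1$, $f(\cdot,2)=2$ and $B=[\frac32,\infty)$. Let the only switch be $1\to2$, at rate $\delta$. Theorem \ref{fail} applies with $r=1$, and we work in its range of parameters, with $\gamma$ reduced if necessary. Then $K\asymp1/p$: no splitting algorithm for the hybrid process improves on crude Monte Carlo by more than a constant factor.

Now take any levels $\RR=B_0\supset B_1\supset\cdots\supset B_n=B$ with $B_k=[y_k,\infty)$ for $k\ge1$, and let $T_k$ be their hitting times. With $M(t)=P(A\mid\FF^X_t)$, the asymptotic relative variance of the marginalized algorithm in \cite[Theorem 5.2]{GL} reads
$$\bar V_n=\sum_{k=1}^n\Big(\frac{P(T_{k-1}\le1)\,E[M(T_k\wedge1)^2]}{p^2}-1\Big),$$
and every term is nonnegative. Let $k$ be the first index with $y_k\ge\frac34$. Then $P(T_{k-1}\le1)\ge P(X(1)\ge\frac34)\ge\frac12$.

The event $F:=\{\max_{t\le1/2}X(t)\ge\frac34\}$ belongs to $\FF^X_{T_k\wedge1}$. It requires either a switch or $\sqrt\eps\sup|W|\ge\frac14$, so $P(F)\le C\delta$. If the switch occurs before time $\frac18$ and $\sqrt\eps\sup|W|\le\frac18$, then both $A$ and $F$ occur. So $P(A\cap F)\ge c\delta$, and the Cauchy--Schwarz inequality gives
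$$E[M(T_k\wedge1)^2]\ge\frac{P(A\cap F)^2}{P(F)}\ge c\delta .$$
Hence $\bar V_n\ge c/p-1$ for every choice of $n$ and of the thresholds $y_k$. With the levels placed on \eqref{G} instead, the cost is $O(\log(1/p))$.
\end{ex}

\end{document}
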